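# A Short Proof That Communicating Samples Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Lossy compression can avoid quantization by communicating a sample from a target distribution $q$ with the help of shared samples from a distribution $p$. Agustsson and Theis (2020) proved that, unless $RP = NP$, no general algorithm can produce such a sample, even approximately, in time polynomial in the Kullback-Leibler divergence of $q$ from $p$. Their proof delegates the difficulty to a theorem of Long and Servedio on restricted Boltzmann machines, which in turn rests on hardness of approximation. We replace this chain by two elementary inequalities. They show that a restricted Boltzmann machine whose weight matrix is a scaled graph Laplacian puts most of its mass on maximum cuts. The only outside fact used is that Max-Cut is NP-complete. The proof keeps the original assumption, error tolerance and family of distributions, and it extends to every fixed total variation error below 1.

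## 1 Introduction

Learned compression schemes are easier to train when the encoder is followed by a noisy channel than when it is followed by rounding. Deploying such a scheme requires *reverse channel coding*, in which a sender makes a receiver obtain a sample from a distribution $q$ that only the sender knows. If both have access to the same samples from $p$, roughly $D_{\mathrm{KL}}[q \,\|\, p]$ bits suffice [7, 8, 12]. General methods, however, take time exponential in this number of bits.

Agustsson and Theis [1, Lemma 1] showed that polynomial time is impossible in general if $RP \neq NP$. This is the main theoretical result of their paper, and it motivates the study of special channels such as additive uniform noise. Their deduction is brief, but it starts from the hardness of simulating restricted Boltzmann machines (RBMs) [13], which is where the work lies.

In this paper we prove the result directly. Section 3 states it and explains the construction. The complete proof, including the hardness of RBMs, takes three paragraphs (Appendix B). Section 4 lists stronger statements that follow from the same construction.

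## 2 Related work

Long and Servedio [13] proved that RBMs cannot be simulated efficiently within total variation distance $1/12$ unless $RP = NP$. Their route passes through the approximation of partition functions and the inapproximability of the cut norm. The latter is due to Alon and Naor [2] and depends on the PCP theorem [3]. Agustsson and Theis [1] added the observation that a uniform $p$ on $\{0,1\}^M$ provides nothing but random bits and keeps the divergence at most $M$. We reuse this observation. Flamich and Wells [4] extended the result to the Rényi divergence $D_\infty$, again by appeal to [13].

A second line of work bounds the number of proposals needed by algorithms which must *select* their output from a list of samples from $p$. Goc and Flamich [6] treated exact samplers, and Block and Polyanskiy [17] treated approximate ones. These arguments are short and unconditional, but they do not imply the result of [1], where the algorithm may compute its output in any way it likes. For example, a point mass on $\{0,1\}^M$ is exponentially expensive to select from uniform proposals and trivial to output.

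The ideas we combine are classical. Making the solutions of a hard problem dominate a distribution is a technique of Jerrum, Valiant and Vazirani [10]. Jerrum and Sinclair [9] used it with Max-Cut for the Ising model, and Koehler, Lee and Risteski [11] used it with number partitioning for Ising models of rank one. Rohn [15] turned Max-Cut into the maximization of a bilinear form by means of a positive definite matrix, and our Equation 2 is a version of this device. Alon and Naor [2] also reduce from Max-Cut. Patel et al. [14] encoded Max-Cut instances in RBMs in order to solve them heuristically. Our contribution is to put these ideas together in a proof of the result of [1] which needs no earlier theorem about sampling.

## 3 Hardness without partition functions

We consider randomized algorithms in the usual Turing model. An RBM with parameters $\mathbf A \in \mathbb R^{M \times M}$ and $\mathbf a, \mathbf b \in \mathbb R^M$ is the distribution

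$$
q(\mathbf z) \propto \sum_{\mathbf h \in \{0,1\}^M} \exp\left(\mathbf a^\top \mathbf z + \mathbf h^\top \mathbf A \mathbf z + \mathbf b^\top \mathbf h\right), \qquad \mathbf z \in \{0,1\}^M. \tag{1}
$$

As in [1], it is described by listing its parameters.

**Lemma 1.** *Assume $RP \neq NP$. There is no algorithm which, for every described distribution $q$ and with unlimited access to independent samples $\mathbf Z_n \sim p$, runs in time polynomial in $D_{\mathrm{KL}}[q \,\|\, p]$ and returns a sample whose law $\tilde q$ satisfies $D_{\mathrm{TV}}[\tilde q, q] \le 1/12$.*

*This remains true if $q$ is restricted to RBMs with integer parameters, $p$ is uniform on $\{0,1\}^M$, and the running time may be polynomial in both the divergence and the length of the description.*

The first paragraph is the statement of [1]. The second asks less of the algorithm and therefore implies the first. It also shows that the obstacle is not the time needed to read the input or write the output. The proof is in Appendix B.

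### 3.1 Distributions described by programs

The mechanism is easiest to see if a description may be a program computing unnormalized probabilities. Take any language in $NP$, with verifier $V(x, \mathbf z) \in \{0,1\}$ and witnesses $\mathbf z \in \{0,1\}^M$, and set

$$
q(\mathbf z) \propto 2^{(M+2)V(x, \mathbf z)}.
$$

If $x$ has a witness, the non-witnesses have total probability at most $2^M / 2^{M+2} = 1/4$. For uniform $p$ the divergence is at most $M$, and samples from $p$ are coin flips. An algorithm as in the lemma would thus find a witness in polynomial time with probability at least $1 - 1/4 - 1/12 = 2/3$. Since witnesses can be checked, $RP = NP$.

For this kind of description, the definition of $NP$ is all that is needed. The proof in [1] gives more, however, since it also rules out algorithms which only accept RBMs.

### 3.2 Distributions described by weights

To cover RBMs, we need a bilinear form $\mathbf h^\top \mathbf A \mathbf z$ to play the role of the verifier. The Laplacian $\mathbf L$ of a graph does this. If $\mathbf z$ is read as a partition of the vertices, then $\mathbf h^\top \mathbf L \mathbf z$ is at most the number of edges cut, with equality at $\mathbf h = \mathbf z$.

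Cut sizes are integers. With $\mathbf A = 3M\mathbf L$, missing the maximum therefore costs a factor of at least $e^{3M}$, which outweighs the $4^M$ possible pairs $(\mathbf h, \mathbf z)$. A single sample is then likely to be a maximum cut.

Because we check the sample itself, we never have to estimate a partition function from samples. Because a gap of one edge is enough, we need no hardness of approximation.

## 4 Hardness with weaker requirements

The conclusion of Lemma 1 for RBMs survives all of the following changes (Appendix C).

1. The divergence $D_{\mathrm{KL}}$ may be replaced by $D_\infty$. This recovers [4, Theorem IV.1].
2. The time bound may hold only in expectation, and the error may be as large as $1 - 1/r(M)$ for any fixed polynomial $r$ with positive integer coefficients.
3. The algorithm may inspect the samples $\mathbf Z_n$ in any order, with $n$ written in binary, and may return an index in place of a sample.
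4. The biases may be required to be zero and the weights to be at most $9M$ in absolute value.

The theorem of Long and Servedio, in the form quoted in [1, Theorem 1], also becomes a consequence of the lemma.

## 5 Conclusion

A general and efficient method for communicating samples could be used to find maximum cuts, and one graph Laplacian is enough to see this. The result concerns the worst case. It leaves room for fast algorithms on structured families, such as the uniform noise channel studied in [1].

## Broader Impact

This work simplifies the proof of a known limitation. We expect its main use to be in teaching and in checking which assumptions that limitation depends on.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $D_{\mathrm{KL}}[q \,\Vert\, p]$ | $\sum_{\mathbf z} q(\mathbf z) \log_2 (q(\mathbf z)/p(\mathbf z))$ |
| $D_\infty[q \,\Vert\, p]$ | $\max_{\mathbf z} \log_2 (q(\mathbf z)/p(\mathbf z))$ |
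| $D_{\mathrm{TV}}[\tilde q, q]$ | Supremum of $\lvert \tilde q(S) - q(S) \rvert$ over events $S$ |
| $RP$ | Problems with a randomized polynomial-time algorithm which never accepts a no-instance and accepts each yes-instance with probability at least $1/2$ |

## Appendix B: Reduction from maximum cut

Consider a simple graph with vertices $1, \dots, M$ and edge set $E$. For $\mathbf z \in \{0,1\}^M$, let $c(\mathbf z)$ be the number of edges $\{i,j\}$ with $z_i \neq z_j$, and let $c^* = \max_{\mathbf z} c(\mathbf z)$. We use one textbook result.

**Theorem 1** (Garey, Johnson and Stockmeyer [5]). *Given a simple graph and an integer $k$, deciding whether $c^* \ge k$ is NP-complete.*

We prove the second, stronger part of the lemma in its contrapositive form.

**Lemma 1** (restated). *Let $p$ be uniform on $\{0,1\}^M$. Suppose an algorithm, given the integer parameters of any RBM $q$ and independent samples from $p$, returns $\mathbf Z \sim \tilde q$ with $D_{\mathrm{TV}}[\tilde q, q] \le 1/12$, in time polynomial in $D_{\mathrm{KL}}[q \,\|\, p]$ and the length of the description. Then $RP = NP$.*

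*Proof.* Take a graph and an integer $k$. Let $\mathbf L$ be the Laplacian, which has the vertex degrees on its diagonal, $L_{ij} = -1$ for $\{i,j\} \in E$, and zeros elsewhere. For all $\mathbf h, \mathbf z \in \{0,1\}^M$,

$$
\mathbf h^\top \mathbf L \mathbf z = \sum_{\{i,j\} \in E} (h_i - h_j)(z_i - z_j) \le c(\mathbf z), \tag{2}
$$

since an uncut edge contributes $0$ and a cut edge at most $1$. Equality holds when $\mathbf h = \mathbf z$.

Let $q$ be the RBM with $\mathbf A = 3M\mathbf L$ and $\mathbf a = \mathbf b = \mathbf 0$, in which the pair $(\mathbf h, \mathbf z)$ has weight $\exp(3M\, \mathbf h^\top \mathbf L \mathbf z)$. By Equation 2, some pair has weight $e^{3Mc^*}$, while each of the at most $4^M$ pairs with $c(\mathbf z) < c^*$ has weight at most $e^{3M(c^*-1)}$. As $e^3 > 16$,

$$
q\big(\{\mathbf z : c(\mathbf z) < c^*\}\big) \le \frac{4^M e^{3M(c^*-1)}}{e^{3Mc^*}} \le 4^{-M} \le \frac14. \tag{3}
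$$

Run the algorithm on $q$, answering each request for a sample from $p$ with $M$ fresh coin flips. This takes time polynomial in $M$, because the description has polynomial length and $q(\mathbf z)/p(\mathbf z) \le 2^M$ gives $D_{\mathrm{KL}}[q \,\|\, p] \le M$. Accept if and only if the output is a vector $\mathbf Z \in \{0,1\}^M$ with $c(\mathbf Z) \ge k$. If $c^* < k$, we never accept. If $c^* \ge k$, Equation 3 shows that we accept with probability at least $1 - \frac14 - \frac1{12} = \frac23$. The NP-complete problem of Theorem 1 thus lies in $RP$, so $RP = NP$. $\square$

## Appendix C: Extensions of the reduction

We verify the claims of Section 4 in order. None of them is needed for Lemma 1.

**Rényi divergence.** The bound $q(\mathbf z)/p(\mathbf z) \le 2^M$ also gives $D_\infty[q \,\|\, p] \le M$, and the divergence is used nowhere else.

**Expected time and large error.** Write $r = r(M)$, and let $T = T(M)$ be a polynomial bound on the expected running time for the RBMs of Appendix B. For all but finitely many $M$ we have $4^{-M} \le 1/(4r)$, and the remaining graphs can be handled by exhaustive search. Abort the algorithm after $4rT$ steps. By Markov's inequality, this happens with probability at most $1/(4r)$. By Equation 3, one run therefore returns a maximum cut with probability at least

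$$
1 - \frac{1}{4r} - \left(1 - \frac1r\right) - \frac{1}{4r} = \frac{1}{2r}.
$$

Make $2r$ independent runs and accept if any of them returns a cut of size at least $k$. A yes-instance is accepted with probability at least $1 - 1/e > 1/2$, and a no-instance is never accepted.

**Indices.** Generate $\mathbf Z_n$ the first time the algorithm queries or returns the index $n$, and store it in a table. This reproduces the law of an infinite i.i.d. sequence exactly. Only polynomially many indices occur, each of polynomial length, so the simulation takes polynomial time.

**Small weights.** Theorem 1 remains true for graphs of maximum degree at most 3 [16]. For these graphs, every entry of $3M\mathbf L$ has absolute value at most $9M$. The biases in our construction are already zero.

**The theorem of Long and Servedio.** As quoted in [1], this theorem says that if $RP \neq NP$, no polynomial-time algorithm turns RBM parameters into an efficiently evaluatable function mapping polynomially many uniform bits to a sample within total variation distance $1/12$ of the RBM. Given such an algorithm, we could run it and evaluate the resulting function on coin flips. This would be a sampler running in time polynomial in the length of the description, which Lemma 1 rules out.
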